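# UNIFORM CHERNOFF INEQUALITIES FOR MARKOV PROCESSES WITH A SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lezaud's Chernoff bound controls the empirical mean of one bounded real function along a continuous-time Markov process with a spectral gap and a square-integrable initial density. Under the weaker assumption of a singular-value gap, we bound the supremum over any countable class of functions uniformly bounded from above. The class enters only through this upper bound and one stationary expectation, and for a stationary start both coefficients are optimal. As a consequence, Lezaud's bound holds, up to numerical constants, for bounded functions with values in any separable Banach space, the variance being replaced by $\sup_t t^{-1}\mathbb E_\pi|S_t|^2$.

**Mathematics Subject Classification.** 60F10, 60E15, 60J25.

*Keywords and phrases:* Markov process, Chernoff bound, spectral gap, empirical process, subadditivity.

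## 1. INTRODUCTION

Consider a time-homogeneous Markov process $(X_t)_{t\ge0}$ with càdlàg paths in a Polish space $E$, an invariant probability $\pi$, a semigroup $P_t$ and a generator $L$ on $L^2(\pi)$. The initial law $q$ is always assumed to have a density with finite $L^2(\pi)$-norm $N_q$. Put $S_t(f)=\int_0^tf(X_u)\,du$. One simulated path often serves to estimate many means $\pi(f)$ at once, or the measure $\pi$ itself. The error is then a supremum over a class $\mathcal F$ of functions, and our purpose is to bound, at a fixed time,

$$\mathbb P_q\Big\{\sup_{f\in\mathcal F}S_t(f)>z\Big\}.$$

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\pi)$. The spectral gap and the singular-value gap [2, 8] are

$$\lambda_1=\inf\langle -Lh,h\rangle,\qquad \eta=\inf\|Lh\|,$$

the infima being taken over $h\in D(L)$ with $\pi(h)=0$ and $\|h\|=1$. We have $\eta\ge\lambda_1$, with equality for reversible processes.

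Suppose that $\lambda_1>0$, $\pi(f)=0$ and $\|f\|_\infty\le a$. Solved for the deviation, the main inequality of Lezaud [11] (Th. 1.1) reads

$$\mathbb P_q\Big\{S_t(f)>\sigma_f\sqrt{2tx}+\frac{2ax}{\lambda_1}\Big\}\le N_qe^{-x},\qquad t,x>0. \tag{1.1}$$

Here $\sigma_f^2=2\sup\{\langle f,h\rangle^2:h\in D(L),\ \langle -Lh,h\rangle\le1\}$ is the variance used in his proof. For a reversible process it is the asymptotic variance.

Gao, Guillin and Wu [4], building on [18], removed the factor 2 from the linear term in the reversible case and treated some unbounded functions. Huang and Li [8] obtained a bound assuming only $\eta>0$. Zhu [19] gave it the Bernstein form, with a variance of order $\|f\|^2/\eta$. These results concern one real function.

Vector-valued bounds under a spectral gap are known for particular norms: Euclidean [9], Hilbert and $L^p$ with $p\ge2$ [14], and the operator norm with a dimensional prefactor [5]. Naor, Rao and Regev [14] (Rem. 5) ask what is required of a Banach space for such a bound to hold. For general classes of functions, the available inequalities rest on uniform mixing [15, 16], or on minorization and geometric ergodicity [1, 3]. Their constants are not expressed in terms of the gap.

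We show that the gap alone suffices, whatever the class. Define

$$A_t=\sup_{f\in\mathcal F}\ \sup_{0\le u\le v\le t}\int_u^vf(X_w)\,dw,\qquad m(s)=\mathbb E_\pi A_T,$$

where $T$ is an exponential time with mean $s$, independent of the process. Clearly $A_t\ge\sup_fS_t(f)$.

**Theorem 1.1.** *Assume that $\eta>0$. Let $a\ge0$ and let $\mathcal F$ be a nonempty countable class of measurable real functions such that $f\le a$ for all $f\in\mathcal F$. Then, for all $s,t,x>0$,*

$$\mathbb P_\pi\Big\{A_t>\Big(m(s)+\frac a\eta\Big)\Big(\frac ts+x\Big)\Big\}\le e^{1-x}, \tag{1.2}$$

$$\mathbb P_q\Big\{A_t>\Big(m(s)+\frac{2a}\eta\Big)\Big(\frac ts+x\Big)\Big\}\le N_q\,e^{1-x}. \tag{1.3}$$

**Remark 1.2.** No reversibility, minorization or entropy condition is needed. With $s=t/x$, the threshold in (1.3) is $2x\,m(t/x)+4ax/\eta$. This has the shape of (1.1) whenever $m(s)$ is at most of order $\sqrt s$. In (1.2), neither the coefficient of $m(s)$ nor that of $a/\eta$ can be lowered (Example 2.5).

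Theorem 1.1 may also be applied to the remainders of a finite approximation of the class. This extends (1.1) to classes while keeping its Gaussian constant.

**Corollary 1.3.** *Assume that $\lambda_1>0$. Let $f_1,\dots,f_n$ be bounded and centered, with $f_i\le a$ and $\sigma_{f_i}\le\sigma$. Let $\mathcal G$ be a nonempty countable class of measurable functions bounded from above by $\delta\ge0$, with associated function $m_{\mathcal G}$. If every $f\in\mathcal F$ has the form $f_i+g$ with $g\in\mathcal G$, then for all $s,t,x,x'>0$,*

$$\mathbb P_q\Big\{\sup_{f\in\mathcal F}S_t(f)>\sigma\sqrt{2tx}+\frac{ax}{\lambda_1}+\Big(m_{\mathcal G}(s)+\frac{2\delta}{\lambda_1}\Big)\Big(\frac ts+x'\Big)\Big\}\le N_q\big(ne^{-x}+e^{1-x'}\big).$$

The case $n=1$, $\mathcal G=\{0\}$, $\delta=0$, $x'\to\infty$ is (1.1) in the sharper form of [4].

Our second result replaces $m(s)$ by second moments at fixed times.

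**Theorem 1.4.** *Assume that $\eta>0$. Let $(\mathbb B,|\cdot|)$ be any separable Banach space and let $f:E\to\mathbb B$ be measurable, with $|f|\le a$. Write $S_t=S_t(f)$ and suppose that*

$$\Sigma^2:=\sup_{t>0}t^{-1}\,\mathbb E_\pi|S_t|^2<\infty .$$

*Then, for all $t,x>0$,*

$$\mathbb P_q\Big\{\sup_{0\le u\le v\le t}|S_v-S_u|>160\,\Sigma\sqrt{tx}+\frac{6ax}{\eta}\Big\}\le N_q\,e^{1-x}. \tag{1.4}$$

*If the process is reversible, $160$ and $6$ may be replaced by $8$ and $4$.*

**Remark 1.5.** For a bounded, centered, real $f$ we have $\Sigma^2\le4\|f\|^2/\eta$, and $\Sigma\le\sigma_f$ if $\lambda_1>0$ (Appendix A). Up to numerical constants, the case $\mathbb B=\mathbb R$ of (1.4) therefore contains both (1.1) and the inequality (1.3) of [19].

**Remark 1.6.** In continuous time, Theorem 1.4 reduces the question of [14] to a second moment estimate. Suppose that $\Sigma\le Ca/\sqrt\eta$. Since $|S_t|\le at$ and $\min(at,6ax/\eta)\le a\sqrt{6tx/\eta}$, we obtain

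$$\mathbb P_\pi\big\{|S_t|>C'a\sqrt{tx/\eta}\big\}\le e^{1-x},\qquad t,x>0,$$

with $C'=160C+\sqrt6$. Conversely, integrating such a tail bound gives $\Sigma\le\sqrt2\,C'a/\sqrt\eta$.

**Remark 1.7.** For independent variables, Talagrand's inequality [17] involves the expected supremum at time $t$, where Theorem 1.1 has $x\,m(t/x)$. Bounds of that form can be smaller than ours when their hypotheses are met. Section 5 shows that this form cannot hold under a spectral gap alone.

**Example 1.8** (Ornstein–Uhlenbeck process). For $L=\Delta-y\cdot\nabla$ on $\mathbb R^n$ we have $\eta=\lambda_1=1$. Theorems 1.1 and 1.4 thus apply with constants independent of $n$, although the process is not uniformly ergodic.

**Example 1.9** (A degenerate diffusion). The generator $\partial_1+\partial_2^2$ on $(\mathbb R/2\pi\mathbb Z)^2$ is considered in [19]. Fourier series give $\lambda_1=0$ and $\eta=1$. Both theorems apply, whereas (1.1) does not.

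The supremum $A_t$ is only subadditive, so there is no Feynman–Kac semigroup to perturb. We start instead from the argument behind Khas'minskii's lemma [10] and Garsia's energy inequalities [6], which controls $A_T$ by $\sup_y\mathbb E_yA_T$. That supremum can equal the trivial bound $as$, for instance in Example 1.8 when $f=a$ outside a compact set. The new step replaces it by $m(s)+a/\eta$. The use of the resolvent on centered functions is shared with [19], and Lemma 2.4 refines an idea from [8] (Prop. 3.2). For independent summands, bounds on the higher moments of a norm in terms of the first go back to Hoffmann-Jørgensen [7].

The paper is organized as follows. Section 2 proves Theorem 1.1 and Corollary 1.3, and Section 3 proves Theorem 1.4. Section 4 treats unbounded classes under a weighted Poincaré inequality. Section 5 contains the example announced in Remark 1.7. Appendix A collects the standard operator estimates.

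## 2. CHERNOFF-TYPE BOUND FOR A CLASS OF FUNCTIONS

Fix $s>0$ and write $\alpha=1/s$ and $m=m(s)$. On $L^2(\pi)$, define

$$Rh=\int_0^\infty e^{-\alpha u}P_uh\,du,\qquad Qh=Rh-\pi(h)/\alpha .$$

Since $R1=R^*1=1/\alpha$, both $Q$ and $Q^*$ take values in the centered functions.

Let $F\ge0$ be a bounded measurable function with $f\le F$ for all $f\in\mathcal F$. Let $c>0$ satisfy

$$\|\sqrt F\,Q(\sqrt Fh)\|\le c\|h\|,\qquad h\in L^2(\pi). \tag{2.1}$$

In the setting of Theorem 1.1 the case $a=0$ is trivial. Otherwise we take $F\equiv a$ and $c=a/\eta$, because $\|Q\|\le1/\eta$ by Lemma A.1.

Lemmas 2.1–2.3 use only (2.1), the invariance of $\pi$, the measurability of the paths and the Markov property at fixed times. In Section 3 they will be applied to an auxiliary process.

Let $A_{u,v}$ be defined like $A_t$, with $[u,v]$ in place of $[0,t]$. The integrals take values in $[-\infty,\infty)$. The supremum is measurable, since nondegenerate intervals may be restricted to rational endpoints. For $u\le v\le w$,

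$$\max(A_{u,v},A_{v,w})\le A_{u,w}\le A_{u,v}+A_{v,w},\qquad 0\le A_{u,v}\le\int_u^vF(X_r)\,dr. \tag{2.2}$$

Thus $A_{u,v}$ is monotone and Lipschitz in each endpoint. For $0\le u<t$, set

$$V_t=F(X_t)\wedge\limsup_{n}n\,(A_t-A_{t-1/n}),\qquad W_{u,t}=F(X_u)\wedge\limsup_nn\,(A_{u,t}-A_{u+1/n,t}).$$

By (2.2) and Lebesgue's differentiation theorem, $V_t=\partial_tA_t$ for almost every $t$. Likewise, for each $t$, $W_{u,t}=-\partial_uA_{u,t}$ for almost every $u<t$. The variable $V_t$ depends only on the path up to time $t$, and $W_{u,t}$ is $W_{0,t-u}$ evaluated on the path shifted by $u$.

Let $\psi\ge0$ be a bounded Borel function on $[0,\infty)$, and let $\Psi(w)=\Psi(0)+\int_0^w\psi$ with $\Psi(0)\ge0$. We attach to $\Psi$ four functions on $E$:

$$H(y)=\mathbb E_y\Psi(A_T),\qquad \rho(y)=\mathbb E_y[\psi(A_T)W_{0,T}],$$

$$H^*(X_T)=\mathbb E_\pi[\Psi(A_T)\mid X_T],\qquad \rho^*(X_T)=\mathbb E_\pi[\psi(A_T)V_T\mid X_T].$$

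Both $H$ and $H^*$ have $\pi$-mean $M:=\mathbb E_\pi\Psi(A_T)$.

**Lemma 2.1.** *We have $\pi(\rho)=\pi(\rho^*)=\alpha(M-\Psi(0))$, and*

$$H=M+Q\rho,\qquad H^*=M+Q^*\rho^*.$$

*Proof.* The change of variables formula for monotone absolutely continuous functions gives

$$\Psi(A_T)-\Psi(0)=\int_0^T\psi(A_{u,T})W_{u,T}\,du=\int_0^T\psi(A_u)V_u\,du .$$

Given $T>u$, the variable $T-u$ has the law of $T$. By the Markov property at time $u$,

$$\mathbb E_y[1_{\{T>u\}}\psi(A_{u,T})W_{u,T}]=e^{-\alpha u}P_u\rho(y).$$

The first expression therefore yields $H=\Psi(0)+R\rho$. For bounded $h$, the second one yields

$$\langle H^*-\Psi(0),h\rangle=\int_0^\infty e^{-\alpha u}\,\mathbb E_\pi[\psi(A_u)V_u\,\alpha Rh(X_u)]\,du=\langle\rho^*,Rh\rangle,$$

so $H^*=\Psi(0)+R^*\rho^*$. Integrating these two identities against $\pi$ gives the means of $\rho$ and $\rho^*$, and the lemma follows. □

Applied to $\Psi(w)=w$, Lemma 2.1 shows that $g(y):=\mathbb E_yA_T$ satisfies

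$$g=m+Q\rho_0,\qquad 0\le\rho_0\le F,\qquad\pi(\rho_0)=\alpha m . \tag{2.3}$$

The positivity of $\rho_0$ is the reason for taking the supremum over all subintervals in the definition of $A_t$.

**Lemma 2.2.** *Let $\Phi(w)=\int_0^w\Psi$. Then*

$$\mathbb E_\pi\Phi(A_T)\le mM+\alpha^{-1}\langle\rho^*,Q\rho_0\rangle .$$

*Proof.* From $\Phi(b)=\Psi(0)b+\int_0^b(b-w)\psi(w)\,dw$ we get

$$\Phi(A_T)=\Psi(0)A_T+\int_0^T(A_T-A_u)\,\psi(A_u)V_u\,du .$$

By (2.2), $A_T-A_u\le A_{u,T}$. The Markov property at time $u$ then gives

$$\mathbb E_\pi\Phi(A_T)\le\Psi(0)m+\int_0^\infty e^{-\alpha u}\,\mathbb E_\pi[\psi(A_u)V_u\,g(X_u)]\,du=\Psi(0)m+\alpha^{-1}\langle\rho^*,g\rangle .$$

It remains to insert $g=m+Q\rho_0$ and $\pi(\rho^*)=\alpha(M-\Psi(0))$. □

**Lemma 2.3.** *Let $\mu=m+c$. For every real $z$,*

$$\mathbb E_\pi(A_T-z)_+\le\mu e^{-z/\mu}.$$

*Proof.* For $z\le0$ the left side is $m-z\le\mu-z\le\mu e^{-z/\mu}$. If $m=0$, then $A_T=0$ almost surely. So let $z>0$ and $m>0$, and choose

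$$r=1/\mu,\qquad\Psi(w)=e^{r(w\wedge z)},\qquad\psi=r\Psi1_{[0,z]}.$$

Since $V_T\le F(X_T)$, we have $0\le\rho^*\le rFH^*$.

Write $\rho^*=\sqrt F\,\xi$ and $\rho_0=\sqrt F\,\xi_0$, with $\xi=\xi_0=0$ where $F=0$. These functions are bounded, and

$$\xi_0^2\le\rho_0,\qquad\xi^2\le r\rho^*H^*.$$

The first inequality gives $\|\xi_0\|^2\le\alpha m$. The second, with Lemma 2.1 and (2.1), gives

$$\|\xi\|^2\le rM\pi(\rho^*)+r\langle Q\rho^*,\rho^*\rangle\le r\alpha M^2+rc\|\xi\|^2 .$$

As $1-rc=rm$, this means $\|\xi\|^2\le\alpha M^2/m$. Using (2.1) again,

$$\langle\rho^*,Q\rho_0\rangle\le c\|\xi\|\,\|\xi_0\|\le c\alpha M .$$

Lemma 2.2 now shows that $\mathbb E_\pi\Phi(A_T)\le\mu M$. On the other hand, $\Phi(w)=\mu(\Psi(w)-1)+e^{rz}(w-z)_+$. Hence

$$\mu(M-1)+e^{rz}\,\mathbb E_\pi(A_T-z)_+\le\mu M .$$

The finite quantity $\mu M$ cancels, which proves the lemma. □

To pass to the initial law $q$, let $\varepsilon$ be an exponential variable with mean 1, independent of $X$ and $T$.

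**Lemma 2.4.** *In the setting of Theorem 1.1, with $c=a/\eta>0$, we have for every $z\ge0$*

$$\mathbb P_q\{A_T>z\}\le N_q\,\mathbb P_\pi\{A_T+c\varepsilon>z\}.$$

*Proof.* Take $\Psi(w)=e^{-(z-w)_+/c}$ and $\psi=c^{-1}\Psi1_{[0,z]}$, so that $M=\mathbb P_\pi\{A_T+c\varepsilon>z\}$. Split $H=H_1+H_2$, where

$$H_1(y)=\mathbb E_y[\Psi(A_T)1_{\{A_T\le z\}}],\qquad H_2(y)=\mathbb P_y\{A_T>z\}.$$

Since $W_{0,T}\le a$, we have $0\le\rho\le\eta H_1$, and hence $\|Q\rho\|\le\|H_1\|$. The functions $H_1$ and $H_2$ are nonnegative, so Lemma 2.1 gives

$$\|H_1\|^2+\|H_2\|^2\le\|H\|^2=M^2+\|Q\rho\|^2\le M^2+\|H_1\|^2 .$$

Thus $\|H_2\|\le M$, and the Cauchy–Schwarz inequality finishes the proof. □

*Proof of Theorem 1.1.* Say that a random variable $Y$ has *scale* $\nu>0$ if $\mathbb E(Y-z)_+\le\nu e^{-z/\nu}$ for all real $z$. In that case

$$\mathbb P\{Y>z\}\le\nu^{-1}\,\mathbb E(Y-z+\nu)_+\le e^{1-z/\nu}. \tag{2.4}$$

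Scales add. Indeed, if $Y_1$ and $Y_2$ have scales $\nu_1$ and $\nu_2$, use $(Y_1+Y_2-z)_+\le\sum_i(Y_i-z_i)_+$ with $z_i=z\nu_i/(\nu_1+\nu_2)$.

Under $\mathbb P_\pi$, the variable $A_T$ has scale $m+c$ by Lemma 2.3, and $c\varepsilon$ has scale $c$. By (2.4) and Lemma 2.4, for $z\ge0$,

$$\mathbb P_\pi\{A_T>z\}\le e^{1-z/(m+c)},\qquad\mathbb P_q\{A_T>z\}\le N_qe^{1-z/(m+2c)}.$$

Finally, $A_t$ is nondecreasing in $t$, so for every initial law

$$\mathbb P_q\{A_t>z\}\le e^{t/s}\,\mathbb P_q\{A_T>z\}. \tag{2.5}$$

This proves (1.2) and (1.3). □

*Proof of Corollary 1.3.* We have $\sup_{\mathcal F}S_t(f)\le\max_iS_t(f_i)+\sup_{\mathcal G}S_t(g)$. Apply Lemma A.2 to each $f_i$ and (1.3) to $\mathcal G$, and use $\eta\ge\lambda_1$. □

**Example 2.5** (Markov process on two points). Suppose that, for some positive constants $\kappa_1,\kappa_2,C$, the inequality

$$\mathbb P_\pi\{A_t>(\kappa_1m(s)+\kappa_2a/\eta)(t/s+x)\}\le Ce^{-x}$$

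holds throughout the setting of Theorem 1.1. We show that $\kappa_1\ge1$ and $\kappa_2\ge1$.

Let the process jump from 0 to 1 at rate $p\in(0,1)$ and from 1 to 0 at rate $1-p$. Take $\mathcal F=\{1_{\{1\}}\}$. Then $a=\eta=1$ and $m(s)=ps$.

Fix $x$ with $Ce^{-x}<1$. Since $A_t/t\to p$, we must have $\kappa_1p+\kappa_2/s\ge p$ for every $s$. Hence $\kappa_1\ge1$.

Next take $x=t$. For large $t$ we have $\mathbb P_\pi\{A_t=t\}=pe^{-(1-p)t}>Ce^{-t}$, which forces $(\kappa_1ps+\kappa_2)(1/s+1)\ge1$. Letting $p\to0$ and then $s\to\infty$ gives $\kappa_2\ge1$.

## 3. CHERNOFF-TYPE BOUND IN A BANACH SPACE

We work in the setting of Theorem 1.4. Choose a countable set $D$ in the unit ball of $\mathbb B^*$ such that $|b|=\sup_{\ell\in D}\ell(b)$ for all $b\in\mathbb B$. For $\mathcal F=\{\ell\circ f:\ell\in D\}$ we have

$$A_t=\sup_{0\le u\le v\le t}|S_v-S_u|.$$

The task is to estimate $m(s)$. If $\Sigma=0$ then $m(s)=0$, so we assume $\Sigma>0$ in the two lemmas below. The first is a variant of the forward–backward martingale decomposition of Lyons and Zheng [12].

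**Lemma 3.1.** *If the process is reversible, then $m(s)\le4\Sigma\sqrt s$.*

*Proof.* Let $\beta(y)=\mathbb E_yS_T$ and, for $v<T$, put

$$Y_v=S_v+\beta(X_v),\qquad\bar Y_v=S_T-S_v+\beta(X_v).$$

Denote by $Y^*$ and $\bar Y^*$ the Lebesgue essential suprema of $|Y_v|$ and $|\bar Y_v|$ over $v\in[0,T)$.

Let $\mathcal H_v$ be generated by the $X_u$ and the events $\{T>u\}$ for $u\le v$. On $\{T>v\}$ we have $Y_v=\mathbb E_\pi[S_T\mid\mathcal H_v]$. By Doob's inequality, the supremum of $|Y_v|1_{\{T>v\}}$ over any countable set of times has $L^2$-norm at most

$$2(\mathbb E_\pi|S_T|^2)^{1/2}\le2\Sigma\sqrt s .$$

Take for these times an i.i.d. exponential sequence, independent of $X$ and $T$. The supremum is then almost surely at least $Y^*$, so $\mathbb E_\pi Y^*\le2\Sigma\sqrt s$.

Reversing the path on $[0,T]$ preserves its law and exchanges $Y^*$ and $\bar Y^*$. So the same bound holds for $\bar Y^*$.

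Since $2S_v=S_T+Y_v-\bar Y_v$, we have $|S_v-S_u|\le Y^*+\bar Y^*$ for almost all $u,v\le T$. By continuity, $A_T\le Y^*+\bar Y^*$. □

Without reversibility we use a recursion over time scales, a classical device for maximal inequalities (see [13]). Lemma 2.3 makes this recursion contractive, so no logarithmic factor appears.

**Lemma 3.2.** *In general, $m(s)\le80\,\Sigma\sqrt s+a/\eta$.*

*Proof. Step 1: averaging over a window.* Let $\tau=1/\eta$ and $\hat X_v=(X_{v+w})_{0\le w\le\tau}$. This is a measurable Markov process whose states are paths $\omega$ on $[0,\tau]$. Under $\mathbb P_\pi$ it is stationary, with marginal law $\hat\pi$. A hat will mark the objects attached to it.

For centered $h\in L^2(\hat\pi)$, the function $\bar h(y)=\mathbb E_yh(\hat X_0)$ is centered and $\|\bar h\|\le\|h\|$. For $v\ge\tau$ we have $\hat P_vh(\omega)=P_{v-\tau}\bar h(\omega(\tau))$. Therefore

$$\hat Qh(\omega)=\int_0^\tau e^{-\alpha v}\hat P_vh(\omega)\,dv+e^{-\alpha\tau}\,Q\bar h(\omega(\tau)),$$

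and $\|\hat Q\|\le2\tau$ for every $\alpha>0$.

Let $\hat f(\omega)=\tau^{-1}\int_0^\tau f(\omega(w))\,dw$. Its integral along $\hat X$ is

$$\hat S_t=\tau^{-1}\int_0^\tau(S_{t+w}-S_w)\,dw .$$

By stationarity and the definition of $\Sigma$,

$$\mathbb E_\pi|\hat S_t|\le\Sigma\sqrt t,\qquad\hat\pi(|\hat f|^2)\le\Sigma^2/\tau . \tag{3.1}$$

Moreover $|(\hat S_v-\hat S_u)-(S_v-S_u)|\le\tau^{-1}\int_0^\tau2aw\,dw=a\tau$. Hence $m(s)\le\hat m(s)+a\tau$, and it suffices to prove $\hat m(s)\le80\,\Sigma\sqrt s$.

*Step 2: the recursion.* Put $k=e^7$ and $t_0=0$. Let $t_1<t_2<\cdots$ be the points of a Poisson process of rate $k/s$, and let $K\ge1$ be geometric with mean $k$. Take them independent of each other and of $X$. Then $T=t_K$ is exponential with mean $s$.

Any subinterval of $[0,T]$ consists of whole blocks $[t_{i-1},t_i]$ and at most two pieces of blocks. Hence

$$\hat A_T\le\sum_{i\le K}|\hat S_{t_i}-\hat S_{t_{i-1}}|+2\max_{i\le K}\hat A_{t_{i-1},t_i}. \tag{3.2}$$

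By (3.1) and Jensen's inequality, the sum has mean at most $k\Sigma\sqrt{s/k}=e^{7/2}\Sigma\sqrt s$.

For $b>0$, let $A_i^b$ be the functional of the truncated class $\{(\ell\circ\hat f)\wedge b:\ell\in D\}$ on the $i$th block. Then

$$\max_{i\le K}\hat A_{t_{i-1},t_i}\le\max_{i\le K}A_i^b+\int_0^T(|\hat f(\hat X_v)|-b)_+\,dv .$$

As $(w-b)_+\le w^2/(4b)$, the integral has mean at most $s\Sigma^2/(4b\tau)$ by (3.1).

Each block has an exponential length with mean $s/k$, and $\mathbb E_\pi A_i^b\le\hat m(s/k)$. Apply Lemma 2.3 to $\hat X$, with $F\equiv b$ and $c=2b\tau$. For $z\ge0$ the bound of that lemma increases with $\mu$, so

$$\mathbb E_\pi(A_i^b-z)_+\le\mu e^{-z/\mu},\qquad\text{where now }\ \mu=\hat m(s/k)+2b\tau .$$

The variable $K$ is independent of the $A_i^b$. Choosing $z=7\mu$, we get

$$\mathbb E_\pi\max_{i\le K}A_i^b\le z+k\mu e^{-z/\mu}=8\mu .$$

Taking expectations in (3.2) now gives

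$$\hat m(s)\le e^{7/2}\Sigma\sqrt s+16\,\hat m(s/k)+32b\tau+\frac{s\Sigma^2}{2b\tau}.$$

Choose $b\tau=\Sigma\sqrt s/8$ and put $\varphi(s)=\hat m(s)/\sqrt s$. Then

$$\varphi(s)\le(e^{7/2}+8)\Sigma+16e^{-7/2}\varphi(s/k)\le41.2\,\Sigma+0.484\,\varphi(s/k).$$

Since $\varphi(s)\le a\sqrt s$ is bounded near 0, iteration gives $\varphi(s)\le41.2\,\Sigma/0.516<80\,\Sigma$. □

*Proof of Theorem 1.4.* Take $s=t/x$ in (1.3), so that the threshold is $2x\,m(t/x)+4ax/\eta$. Then apply Lemma 3.2, or Lemma 3.1 in the reversible case. □

## 4. CHERNOFF-TYPE BOUND FOR UNBOUNDED CLASSES

For one function and a reversible process, Gao, Guillin and Wu [4] replace the uniform bound by a weighted Poincaré inequality. The same condition, imposed on an envelope, suffices for a whole class.

**Theorem 4.1.** *Let $\mathcal F$ be a nonempty countable class of measurable functions with $f\le F$, where $0\le F\in L^1(\pi)$. Suppose that, for some $c>0$,*

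$$\pi\big(F\,(h-\pi(h))^2\big)\le c\,\langle -Lh,h\rangle,\qquad h\in D(L). \tag{4.1}$$

*Then, for all $s,t,x>0$,*

$$\mathbb P_\pi\{A_t>(m(s)+c)(t/s+x)\}\le e^{1-x},$$

$$\mathbb P_q\{A_t>(m(s)+3c)(t/s+x)\}\le\sqrt2\,N_q\,e^{1-x}.$$

*Proof.* Replacing $f$ and $F$ by $f\wedge n$ and $F\wedge n$ preserves (4.1) and does not increase $m(s)$. The corresponding functionals increase almost surely to $A_t$. We may thus assume that $F$ is bounded.

Let $w=Q(\sqrt Fh)$. By (4.1) and (A.1),

$$\|\sqrt Fw\|^2\le c\langle -Lw,w\rangle\le c\langle\sqrt Fh,w\rangle\le c\|h\|\,\|\sqrt Fw\| .$$

So (2.1) holds, and the first inequality follows from Lemma 2.3, (2.4) and (2.5).

For the second, let $z\ge0$ and take $\Psi(u)=e^{-(z-u)_+/(2c)}$. Then $0\le\rho\le FH/(2c)$. Write $\rho=\sqrt F\,\xi$, with $\xi=0$ where $F=0$, and put $J=\langle\rho,Q\rho\rangle$. By (2.1) and Lemma 2.1,

$$J\le c\|\xi\|^2\le\tfrac12\langle\rho,H\rangle\le\tfrac12(\alpha M^2+J).$$

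With (A.1), this gives $\alpha\|Q\rho\|^2\le J\le\alpha M^2$, and so $\|H\|^2\le2M^2$. Therefore

$$\mathbb P_q\{A_T>z\}\le N_q\|H\|\le\sqrt2\,N_q\,\mathbb P_\pi\{A_T+2c\varepsilon>z\}.$$

The variable $A_T+2c\varepsilon$ has scale $m+3c$, and we conclude by (2.4) and (2.5). □

**Example 4.2.** For the Ornstein–Uhlenbeck process on $\mathbb R^n$ and a smooth compactly supported $h$, integration by parts gives

$$\pi(|y|^2h^2)=n\,\pi(h^2)+2\pi(h\,y\cdot\nabla h)\le n\,\pi(h^2)+\tfrac12\pi(|y|^2h^2)+2\pi(|\nabla h|^2).$$

Thus $\pi(|y|^2h^2)\le2n\,\pi(h^2)+4\pi(|\nabla h|^2)$, and this extends to $D(L)$ by density. Since $\lambda_1=1$, condition (4.1) holds for $F(y)=1+|y|^2$ with $c=2n+5$. Theorem 4.1 therefore covers every countable class dominated by this $F$.

## 5. THE ROLE OF THE TERM $x\,m(t/x)$

The points of a Poisson process of rate 1 cut $[0,t]$ into intervals. Let $G_t$ be the length of the longest one.

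**Proposition 5.1.** *For each integer $k\ge1$ there are a reversible process on a finite set, with $\lambda_1=k$, and a finite class of centered functions bounded in absolute value by $1$, with the following property. For every $t$, under $\mathbb P_\pi$, both $\sup_fS_t(f)$ and $A_t$ converge in law to $G_t$ as $k\to\infty$.*

*Proof.* Let $\mathsf K$ be the kernel on $\{\pm1\}^n$ that flips each coordinate independently with probability $1/4$. On $E=\{\pm1\}^n\times\{\pm1\}^n$, with $\pi$ uniform, take

$$L=2k\,(\mathsf K\otimes\mathsf K-I)+(I\otimes\mathsf K-I).$$

The process is driven by a fast clock of rate $2k$ and a slow clock of rate 1. We use the slow clock to define $G_t$. The eigenvalues of the symmetric operator $-L$ are $2k(1-2^{-i-j})+1-2^{-j}$ for $0\le i,j\le n$. Hence $\lambda_1=k$.

Choose $J$ so that, with probability at least $1-1/k$, the clocks ring fewer than $J$ times in total during $[0,k]$. For $y=(\xi,\zeta)$ and $y'=(\xi',\zeta')$, put

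$$d(y,y')=n^{-1}(\xi\cdot\xi'-\zeta\cdot\zeta').$$

Call $U\subset E$ *admissible* if it has at most $J$ elements and $|d|\le2^{-J}$ on $U\times U$. Let $\mathcal F$ consist of the functions $\pm(1_U-\pi(U))$ with $U$ admissible.

Condition on the clocks, and consider two times separated by $i$ fast and $j$ slow rings, with $i+j<J$. The value of $d$ at the corresponding states is an average of $n$ independent variables, bounded by 2 in absolute value, with mean $2^{-i}(1-2^{-j})$. This mean is 0 if $j=0$, and at least $2^{1-J}$ otherwise.

By Chebyshev's inequality and a union bound over at most $J^2$ pairs, we can choose $n$ so large that $kJ4^{-n}\le1/k$ and the following event has probability at least $1-2/k$. There are fewer than $J$ rings in $[0,k]$, and for all $u\le v\le k$,

$$|d(X_u,X_v)|\le2^{-J}\iff\text{the slow clock does not ring in }(u,v].$$

On this event, the states visited during one interval cut out of $[0,k]$ by the slow clock form an admissible set. No admissible set is visited during two different such intervals. Therefore $\max_US_t(1_U)=G_t$ for $t\le k$.

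Since $t\,\pi(U)\le1/k$ for $t\le k$, both $\sup_fS_t(f)$ and $A_t$ are within $1/k$ of $G_t$ on this event. □

We have $\mathbb P\{G_t=t\}=e^{-t}$. Also, $G_T$ is the maximum of a geometric number of independent exponential variables of rate $1+\alpha$, which gives

$$\mathbb EG_T=\sum_{j\ge1}\frac{(1+\alpha)^{-j}}j=\log(1+s).$$

By dominated convergence, $m(s)\to\log(1+s)$ in the examples above.

It follows that no universal constant $C$ can give

$$\mathbb P_\pi\Big\{\sup_fS_t(f)>C\Big(m(t)+a\sqrt{\frac{tx}{\lambda_1}}+\frac{ax}{\lambda_1}\Big)\Big\}\le Ce^{-x}$$

for all reversible processes and all centered classes with $\|f\|_\infty\le a$. Indeed, choose $t$ with $C\log(1+t)<t$, then $x$ with $Ce^{-x}<e^{-t}$, and let $k\to\infty$. Since $\mathbb E_\pi\sup_fS_t(f)\le e\,m(t)$ and $\sigma_f^2\le2a^2/\lambda_1$, this rules out Talagrand's form as well.

By contrast, (1.2) gives in the limit $\mathbb P\{G_t>\log(1+s)(t/s+x)\}\le e^{1-x}$. Letting $s\to0$ yields $\mathbb P\{G_t=t\}\le e^{1-t/2}$. The exponent is within a factor 2 of the true one.

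## APPENDIX A. OPERATOR ESTIMATES

### A.1. The resolvent on centered functions

The following estimate is a slightly sharper form of [19] (Lem. 3.1).

**Lemma A.1.** *For $\alpha>0$ and $h\in L^2(\pi)$, the function $w=Qh$ is centered, belongs to $D(L)$, and satisfies*

$$\alpha\|w\|^2+\langle -Lw,w\rangle=\langle h,w\rangle,\qquad\langle -Lw,w\rangle\ge0. \tag{A.1}$$

*If $\eta>0$, then $\|Q\|\le1/\eta$.*

*Proof.* We have $(\alpha-L)w=h-\pi(h)$, and $L$ generates a contraction semigroup. This gives (A.1). It also gives

$$\|h\|^2\ge\|(\alpha-L)w\|^2\ge\|Lw\|^2\ge\eta^2\|w\|^2. \qquad\square$$

### A.2. One real function

The next bound is [4] (Prop. 2.5) in the reversible case. We repeat the argument of [4, 18] to show that reversibility is not used.

**Lemma A.2.** *Let $\lambda_1>0$, and let $f$ be bounded and centered, with $f\le a$. Then, for $t,x>0$,*

$$\mathbb P_q\{S_t(f)>\sigma_f\sqrt{2tx}+ax/\lambda_1\}\le N_qe^{-x}.$$

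*Proof.* We may assume $f\ne0$, so that $\sigma_f>0$ and $a>0$. For $h\in D(L)$ with $\|h\|=1$, put $\mathcal E=\langle -Lh,h\rangle$. Then

$$\pi(fh^2)=2\pi(h)\langle f,h\rangle+\pi\big(f(h-\pi(h))^2\big)\le\sigma_f\sqrt{2\mathcal E}+a\mathcal E/\lambda_1 .$$

For $0<r<\lambda_1/a$, maximizing over $\mathcal E$ gives

$$\langle(L+rf)h,h\rangle\le\Lambda(r):=\frac{r^2\sigma_f^2}{2(1-ra/\lambda_1)}.$$

The Feynman–Kac semigroup therefore has norm at most $e^{t\Lambda(r)}$, and

$$\mathbb E_qe^{rS_t(f)}\le N_qe^{t\Lambda(r)}. \tag{A.2}$$

Apply Markov's inequality with $1/r=a/\lambda_1+\sigma_f\sqrt{t/(2x)}$. □

It remains to justify Remark 1.5. Taking $q=\pi$ in (A.2) and expanding as $r\to0$ gives $\mathbb E_\pi S_t(f)^2\le\sigma_f^2t$.

If only $\eta>0$ is assumed, put $h_v=\int_0^vP_uf\,du$. Then $Lh_v=P_vf-f$, so $\|h_v\|\le2\|f\|/\eta$. Hence

$$\mathbb E_\pi S_t(f)^2=2\int_0^t\langle f,h_v\rangle\,dv\le4t\|f\|^2/\eta .$$
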